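# MINIMAX RATES FOR POISSON MATRIX COMPLETION UNDER NUCLEAR NORM AND TOTAL VARIATION CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the recovery of a bounded nonnegative matrix from Poisson counts at randomly sampled positions, when both its nuclear norm and its total variation (TV) are constrained. For a fixed entry bound and a fixed positive background, we determine the minimax mean square error up to a constant factor. The result holds for all dimensions, sample sizes, rank parameters and TV radii, and it has no logarithmic gap. It improves the error bound of Qiu, Ng and Zhang and supplies the lower bound that they left open. The rate has a cube-root regime, in which the two constraints together are polynomially stronger than either one alone. The optimal estimator searches a finite net. When the TV radius is at least the larger dimension, a convex model attains the same rate up to a logarithmic factor.

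*Mathematics subject classification:* 15A83, 62C20, 62G05.

*Key words:* Matrix completion, Nuclear norm, Total variation, Poisson observations, Minimax rate.

## 1. Introduction

Poisson matrix completion asks for an $n_1\times n_2$ intensity matrix, given counts at about $m$ random positions. In photon-limited imaging this matrix is often close to low rank and also piecewise smooth. We study how much the two properties are worth together. Throughout, $n_1\le n_2$ and $N=n_1n_2$. The parameter $r$ controls the nuclear norm, and $\tau$ bounds the TV.

For the nuclear norm constraint alone, Cao and Xie [3] adapted the analysis of Davenport *et al.* [5] and found the mean square error $\sqrt{rn_2/m}$ up to a logarithm. McRae and Davenport [11] obtained minimax bounds for exactly low-rank matrices. For the TV constraint alone, with complete Gaussian observations on a square grid, Hütter and Rigollet [8] and Sadhanala *et al.* [14] gave upper and lower bounds that agree up to a logarithm.

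Less is known when both structures are present. Koltchinskii and Rangel [9] obtained minimax rates, up to logarithms, for kernels on graphs with exactly low rank and bounded Sobolev norm. Cao *et al.* [2] treated exponential-family completion of low-rank tensors with exactly sparse gradients, with a gap between their upper and lower bounds. The closest work is that of Qiu *et al.* [13], who maximized the Poisson likelihood under nuclear norm and TV constraints. For a fixed entry bound and background, and $m\ge(n_1+n_2)\log(n_1+n_2)$, their Theorem 4.1 bounds the mean square error with high probability by a multiple of

$$
\min\Big\{\sqrt r,\ 1+\frac{\tau}{\sqrt{n_2}}\Big\}\sqrt{\frac{n_2}{m}}\,\log N. \tag{1.1}
$$

This is the smaller of two bounds, each of which uses only one constraint. They left the minimax lower bound for future work.

We find the minimax rate on the same parameter set, again for a fixed entry bound and background. When $\tau\ge n_2$, it takes the form

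$$
\min\Big\{q,\ a\sqrt{\log(e+q/a)}\Big\}, \tag{1.2}
$$

where

$$
q=\min\Big\{1,\ \Big(\frac{rn_2}{m}\Big)^{1/2},\ \Big(\frac{r\tau}{mn_1}\Big)^{1/3}\Big\},\qquad a=\frac{\tau}{\sqrt{mN}}. \tag{1.3}
$$

The formula for all $\tau>0$ is (4.1). The TV term $a$ is smaller than the term $\tau/\sqrt m$ in (1.1) by the factor $\sqrt N$. The cube-root term depends on both constraints, and it can tend to zero when neither constraint alone permits consistent estimation. The logarithm in (1.2) also depends on both. To obtain it, we approximate a feasible matrix through a few of its own rows and columns of small variation, and then use wavelet sparsity inside the resulting subspace.

Section 2 collects notation and known tools. Section 3 describes the model and two estimators, and Section 4 states their error bounds. Section 5 concludes. The proofs are in Appendices A–C.

## 2. Preliminaries

We write $\|X\|$, $\|X\|_*$ and $\|X\|_F$ for the spectral, nuclear and Frobenius norms. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise, and $\|X\|_N=\|X\|_F/\sqrt N$. The symbol $\mathbf 1$ denotes an all-one vector or matrix. The TV seminorm is

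$$
\|X\|_{\rm TV}=\sum_{i,j}\sqrt{(X_{i+1,j}-X_{ij})^2+(X_{i,j+1}-X_{ij})^2},
$$

where differences leaving the grid are zero. The *variation* of a vector $v$ is $\sum_j|v_{j+1}-v_j|$. The sum of the row variations and the sum of the column variations are each at most $\|X\|_{\rm TV}$, and their total is at least $\|X\|_{\rm TV}$.

The constants $\beta,c>0$ are fixed. The relations $\lesssim,\gtrsim,\asymp$ hide positive factors depending only on them. For $\lambda,\lambda'\in[c,\beta+c]$, the Kullback–Leibler (KL) divergence between Poisson laws satisfies

$$
K(\lambda\|\lambda')=\lambda\log(\lambda/\lambda')-\lambda+\lambda'\asymp(\lambda-\lambda')^2. \tag{2.1}
$$

Let $b$ be a power of two. Split $\{1,\dots,n_i\}$ into $\max\{1,\lfloor n_i/b\rfloor\}$ consecutive intervals. All have length $b$ except the last, which takes the remaining indices. Products of these intervals are called $b$-blocks. Their sides are shorter than $2b$, and the partitions are nested as $b$ varies. Let $A_b$ replace each entry by the mean of its $b$-block, so that $A_1$ is the identity. Averaging in one direction and then in the other gives

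$$
\|X-A_bX\|_1\le C(b-1)\|X\|_{\rm TV},\qquad \|X-A_bX\|_F^2\le C(b-1)\|X\|_\infty\|X\|_{\rm TV}. \tag{2.2}
$$

The second inequality follows from the first because $\|X-A_bX\|_F^2=\langle X-A_bX,X\rangle$.

We use four known results, in which $C$ is absolute.

- **(F1)** Sudakov's inequality [10, Theorem 3.18]. A bounded set $\mathcal T$ in a Euclidean space is covered by $\exp(Cw^2/\varepsilon^2)$ balls of radius $\varepsilon$. Here $w=\mathbb E\sup_{T\in\mathcal T}\langle G,T\rangle$ and $G$ is standard Gaussian.
- **(F2)** The mean-zero vectors in $\mathbb R^p$ with variation at most $t$ are covered by $\exp(Ct/\varepsilon)$ Euclidean balls of radius $\varepsilon\sqrt p$. This is the entropy bound for monotone functions [17, Theorem 2.7.5], applied to the two parts of the Jordan decomposition.
- **(F3)** For a square matrix $X$ whose side is a power of two, at most $C\|X\|_{\rm TV}/\lambda$ of its nonconstant orthonormal bivariate Haar coefficients exceed $\lambda$ in modulus. This is due to Cohen *et al.* [4]; see [12] for the discrete form.
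- **(F4)** For each integer $\rho\ge1$, projecting a matrix $T$ onto the span of at most $2\rho$ suitable columns of $T$ gives a Frobenius error at most $\sqrt2$ times the best rank-$\rho$ error [7].

The best rank-$\rho$ error is at most $\|T\|_*/\sqrt\rho$, since $\sum_{j>\rho}\sigma_j^2\le\sigma_{\rho+1}\|T\|_*$.

## 3. Matrix Completion with Poisson Observations

Let $r\ge1$, $\tau>0$ and $1\le m\le N$. As in [13], the unknown matrix $\bar X$ belongs to

$$
\mathfrak D=\big\{X\in\mathbb R^{n_1\times n_2}:\ 0\le X_{ij}\le\beta,\ \|X\|_*\le\beta\sqrt{rN},\ \|X\|_{\rm TV}\le\tau\big\}.
$$

Each position is placed in $\Omega$ independently with probability $s=m/N$. The counts $Y_{ij}\sim{\rm Poisson}(\bar X_{ij}+c)$ are independent of each other and of $\Omega$. We observe $\Omega$ and the counts on it. Up to an additive term, the negative log-likelihood is

$$
f_{\Omega,Y}(X)=\sum_{(i,j)\in\Omega}\big(X_{ij}+c-Y_{ij}\log(X_{ij}+c)\big).
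$$

For $\delta>0$, fix a maximal set $\mathcal N_\delta\subset\mathfrak D$ whose points are more than $\delta$ apart in $\|\cdot\|_N$. The first estimator is

$$
\hat X^{\delta}\in\arg\min_{X\in\mathcal N_\delta}f_{\Omega,Y}(X). \tag{3.1}
$$

The second pools the counts within blocks. For a power of two $b\le n_1$, put

$$
\hat X_b=A_b\tilde X,\qquad \tilde X\in\arg\min_{X\in\mathfrak D}f_{\Omega,Y}(A_bX). \tag{3.2}
$$

**Remark 3.1.** Model (3.2) is convex, and for $b=1$ it is the model of [13]. Model (3.1) is a finite search, for which we claim no efficient algorithm.

## 4. Error Bounds

With $q$ and $a$ as in (1.3), define

$$
\psi=\frac1m+\min\left\{q,\ \Big(\frac{\tau}{mn_1}\Big)^{2/3}+\min\Big\{\frac{\tau^2}{N},\ a\sqrt{\log(e+q/a)}\Big\}\right\}. \tag{4.1}
$$

**Theorem 4.1.** *For all $1\le n_1\le n_2$, $1\le m\le N$, $r\ge1$ and $\tau>0$,*

$$
\mathcal R:=\inf_{\hat X}\sup_{\bar X\in\mathfrak D}\mathbb E\,\frac{\|\hat X-\bar X\|_F^2}{n_1n_2}\asymp\psi,
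$$

*where the infimum runs over all estimators. Moreover, there are $L,C>0$, depending only on $\beta$ and $c$, such that the estimator (3.1) with $\delta=L\sqrt\psi$ satisfies*

$$
\mathbb P\Big\{\|\hat X^\delta-\bar X\|_N^2>C\Big(\psi+\frac zm\Big)\Big\}\le e^{-z}\qquad\text{for all }\bar X\in\mathfrak D,\ z>0. \tag{4.2}
$$

**Theorem 4.2.** *Let $\Lambda=\log(eN)$, and let $b\le n_1$ be a power of two. For every $\bar X\in\mathfrak D$ and every measurable choice of solution in (3.2),*

$$
\mathbb E\|\hat X_b-\bar X\|_N^2\lesssim\frac{(b-1)\tau}{N}+\min\left\{\sqrt{\frac{rn_2\Lambda}{bm}},\ \frac{\tau\Lambda}{bm}+\frac{\tau\Lambda^{3/2}+n_2}{\sqrt{mN}}\right\}. \tag{4.3}
$$

*If $\tau\ge n_2$ and $b$ is the largest power of two not exceeding $\max\{1,\min\{q,a\}N/\tau\}$, then*

$$
\mathbb E\|\hat X_b-\bar X\|_N^2\lesssim\psi\,\Lambda^{3/2}.
$$

The proofs are given in Appendices B and C.

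**Remark 4.1.** Suppose $\tau\ge n_2$. Then $\tau^2/N\ge1$, $1/m\le\min\{q,a\}$ and $(\tau/(mn_1))^{2/3}\le a^{4/3}$. Hence $\psi$ has the order (1.2). In particular, for $n\times n$ matrices with $\tau=nV$, the minimax rate is $(rV/m)^{1/3}$ throughout the range

$$
r^{1/2}m^{1/4}\le V\le\min\{m/r,\ r^{1/2}n^{3/2}m^{-1/2}\}.
$$

**Remark 4.2.** Take $n_1=n_2=m=n$, $r=2$ and $\tau=n^{3/2}$. Then $\mathcal R\asymp n^{-1/6}$. The TV constraint can be removed by raising $\tau$ to $2\beta N$, and the nuclear norm constraint by raising $r$ to $n$. In either case Theorem 4.1 gives $\mathcal R\asymp1$. Thus consistent estimation in this example needs both constraints.

**Remark 4.3.** At $b=1$, (4.3) bounds the expected error of the estimator of [13]. Its order is never larger than (1.1), and up to logarithms it replaces $\tau/\sqrt m$ by $\tau/m$.

However, no bound valid for all solutions of that model can reach $\psi$ in general. In the example of Remark 4.2, let $\bar X=\beta\mathbf 1$. Define $X_{ij}$ as $Y_{ij}-c$ clipped to $[0,\beta]$ on $\Omega$, and as zero elsewhere. This matrix minimizes $f_{\Omega,Y}$ over $[0,\beta]^{n\times n}$. With probability tending to one, $|\Omega|\le2n$, and then

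$$
\|X\|_*\le\sqrt n\,\|X\|_F\le\beta\sqrt{rN},\qquad \|X\|_{\rm TV}\le8\beta n\le\tau
$$

for large $n$. So $X$ is an optimal solution, while $\|X-\bar X\|_N^2\ge\beta^2(1-2/n)$.

## 5. Concluding Remarks

For fixed $\beta$ and $c$, we have determined the minimax rate of Poisson matrix completion under nuclear norm and TV constraints. For $\tau\ge n_2$, averaging over blocks inside the likelihood gives a convex estimator within $\log^{3/2}(eN)$ of this rate. We have not determined the optimal dependence on $\beta$ and $c$, or whether a polynomial-time estimator can attain the exact rate.

## Appendix A

This appendix bounds the local entropy of $\mathfrak D$. Distances between $n_1\times n_2$ matrices are measured in $\|\cdot\|_N$. Put $V=\tau/n_1$. For $0<u\le1$, let

$$
M=\frac ru\min\Big\{n_2,\frac Vu\Big\},\qquad k=\frac{\tau^2}{Nu},
$$

$$
h(u)=1+\min\Big\{M,\ \frac V{\sqrt u}+1_{\{k>1\}}\,k\log\Big(e+\min\Big\{\frac1u,\frac Mk\Big\}\Big)\Big\}.
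$$

The function $h$ is nonincreasing.

**Lemma A.1.** *There is $L\ge\beta$, depending only on $\beta$, such that for $0<u\le1$ every subset of $\mathfrak D$ of diameter at most $2L\sqrt u$ is a union of at most $\exp(Ch(u))$ sets of diameter at most $L\sqrt u$.*

Step 4 of the proof is an approximate counterpart of an idea of Golovnev *et al.* [6], who counted sparse low-rank matrices through sparse row and column bases.

*Proof.* In this proof $C$ is absolute and $C_R$ depends only on $R$. We first reduce the lemma to the following claim.

*Claim.* If $n_1,n_2$ are powers of two and $R\ge1$, then

$$
\mathcal K=\{Z:\ \|Z\|_\infty\le1,\ \|Z\|_*\le\sqrt{rN},\ \|Z\|_{\rm TV}\le\tau,\ \|Z\|_N\le R\sqrt u\}
$$

is covered by $\exp(C_Rh(u))$ balls of radius $C_0\sqrt u$, where $C_0\ge1$ is absolute.

Given a subset as in the lemma, fix a point $X^*$ in it. Enlarge $X-X^*$ to the next dyadic dimensions by repeating a fixed set of rows and columns once each, next to the originals. This changes normalized distances by a factor in $[1/2,2]$. It multiplies the nuclear norm by at most $2$ and the TV by at most $4$. It increases $h$ by at most a constant factor, since $k\log(e+M/k)$ is increasing in $k$.

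Set $L=4C_0(4\beta+8)$. After division by $4\beta+8$, the enlarged matrices lie in $\mathcal K$ with $R=16C_0$. The preimages of the covering balls have diameter at most $L\sqrt u$. It therefore suffices to prove the claim.

**Step 1. Block means.** Let $b$ be the largest power of two not exceeding $\max\{1,uN/\tau\}$. By (2.2),

$$
\|Z-A_bZ\|_N\le C\sqrt u\qquad(Z\in\mathcal K). \tag{A.1}
$$

Let $p_i=\max\{1,n_i/b\}$ and $P=p_1p_2$, and let $T\in\mathbb R^{p_1\times p_2}$ be the matrix of block means of $Z$. Then

$$
\|A_bZ\|_N=\|T\|_F/\sqrt P,\qquad \|T\|_*\le\sqrt{P/N}\,\|Z\|_*\le\sqrt{rP}.
$$

A standard Gaussian $p_1\times p_2$ matrix has expected spectral norm at most $2\sqrt{p_2}$. By (F1), the matrices $T$ are thus covered by $\exp(Crp_2/u)$ Frobenius balls of radius $\sqrt{uP}$. If $p_2>1$, then $p_2\le2\min\{n_2,V/u\}$. If $p_2=1$, then $T$ is a scalar of modulus at most $R\sqrt u$. In both cases we obtain a cover of $\mathcal K$ of logarithmic size at most $C_R(1+M)$.

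**Step 2. Haar expansion.** Let $Z_0=A_{n_1}Z$. Its rows are identical and have variation at most $V$, because averaging does not increase variation. Its mean has modulus at most $R\sqrt u$. By (F2), the matrices $Z_0$ are covered by $\exp(C_R(1+V/\sqrt u))$ balls of radius $2\sqrt u$.

Expand $Z-Z_0$ in the nonconstant Haar functions $\phi_\nu$ of the $n_1\times n_1$ blocks. Summing (F3) over these blocks shows that at most $C\tau/\lambda$ coefficients exceed $\lambda$ in modulus. In particular, $\|Z-Z_0\|_N^2\le C\tau^2/N=Cku$.

If $k\le1$, it follows that $\|Z-Z_0\|_N\le C\sqrt u$. The same holds if $b\ge n_1$, by (A.1) and nesting. The claim is proved in these cases, so assume from now on that $k>1$ and $b<n_1$.

The squares of the coefficients of modulus at most $\lambda$ sum to at most $C\tau\lambda$. Keeping the coefficients above $\lambda=uN/\tau$ therefore gives a combination $S$ of at most $Ck$ functions $\phi_\nu$ with

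$$
\|S\|_N\le R\sqrt u,\qquad\|Z-Z_0-S\|_N\le C\sqrt u. \tag{A.2}
$$

**Step 3. Sparsity inside a subspace.** Let $\mathcal S$ be any subspace of matrices, of dimension $D$, with orthogonal projection $\Pi$. We show that the points of $\mathcal K$ within $C\sqrt u$ of $\mathcal S$ have a cover of radius $C'\sqrt u$, with $C'$ absolute, and logarithmic size at most

$$
C_R\big(1+V/\sqrt u+k\log(e+D/k)\big). \tag{A.3}
$$

By (A.2), such a point is within an absolute multiple of $\sqrt u$ of $\Pi Z_0+\Pi S$. Step 2 covers the matrices $\Pi Z_0$, so it remains to cover the matrices $\Pi S$.

For standard Gaussian $G$, the variables $g_\nu=\langle G,\Pi\phi_\nu\rangle$ have variances $\sigma_\nu^2\le1$ with $\sum_\nu\sigma_\nu^2\le D$. If $g$ is standard normal and $t\ge0$, then

$$
\mathbb E(|g_\nu|-t)_+^2\le\sigma_\nu^2\,\mathbb E(|g|-t)_+^2\le\sigma_\nu^2e^{-t^2/2}.
$$

Consequently,

$$
\mathbb E\max_{|U|\le Ck}\sum_{\nu\in U}g_\nu^2\le2Ckt^2+2De^{-t^2/2}.
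$$

Choose $t^2=2\log(e+D/k)$. The Cauchy–Schwarz inequality gives

$$
\mathbb E\sup_S\langle G,\Pi S\rangle\le CR\sqrt{uN}\sqrt{k\log(e+D/k)}.
$$

Now (F1) at Frobenius radius $\sqrt{uN}$ proves (A.3).

By (A.1), we may take for $\mathcal S$ all matrices constant on $b$-blocks. This space has dimension $P\le4k/u$, which gives the bound with $\log(e+1/u)$.

**Step 4. A small family of subspaces.** It remains to obtain the bound with $\log(e+M/k)$. Define

$$
x_1=\frac{\tau}{n_2\sqrt u},\quad x_2=\frac{\tau}{n_1\sqrt u},\quad\gamma=\frac{p_1}{x_1}=\frac{p_2}{x_2},\quad\rho=\lceil r/u\rceil,\quad\mu=e+\frac{\rho p_2}{k}.
$$

Then $x_1\le x_2$, $x_1x_2=k$, $P=\gamma^2k$ and $\mu\le e+4M/k$. If $\gamma\le\mu^3$, then (A.3) with $D=P\le\mu^6k$ is sufficient. Otherwise put $\theta=\gamma/\mu$. Since $\rho p_2\le\mu k$, we have

$$
\mu^2<\theta,\qquad\rho\theta\le x_1. \tag{A.4}
$$

The columns of $T$ have average variation at most $x_1\sqrt u$, and its rows have average variation at most $x_2\sqrt u$. Let $J$ index the columns with variation above $\theta x_1\sqrt u$, and let $I$ index the rows with variation above $\theta x_2\sqrt u$. Then

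$$
|I|\le p_1/\theta=\mu x_1,\qquad|J|\le p_2/\theta=\mu x_2.
$$

By (A.4), the logarithm of the number of possible pairs $(I,J)$ is at most

$$
2\mu x_2\log(e\theta)\le2x_2\sqrt\theta\log(e\theta)\le C\theta x_2\le Ck.
$$

By (F2), there is a fixed set $\mathcal V$ of at most $\exp(C\theta x_1)$ vectors such that each column outside $J$ is within $\sqrt{up_1}$ of $\mathcal V+\mathbb R\mathbf 1$. Replace these columns by such approximations, and call the resulting $p_1\times|J^c|$ matrix $T'$. The replacement has Frobenius error at most $\sqrt{uP}$. Deleting columns does not increase the nuclear norm, so the best rank-$\rho$ error of $T'$ is at most

$$
\sqrt{uP}+\sqrt{rP/\rho}\le2\sqrt{uP}.
$$

Apply (F4) to $T'$. We obtain a space $\mathcal E$, spanned by $\mathbf 1$ and at most $2\rho$ members of $\mathcal V$, such that the squared distances to $\mathcal E$ of the columns of $T$ outside $J$ sum to at most $CuP$. By (A.4), there are at most $\exp(C\rho\theta x_1)\le e^{Ck}$ choices of $\mathcal E$.

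The same argument for the rows outside $I$ gives a space $\mathcal F\subset\mathbb R^{p_2}$ of dimension at most $2\rho+1$. It is chosen from at most $\exp(C\rho\theta x_2)\le e^{Ck}$ possibilities.

Given $(I,J,\mathcal E,\mathcal F)$, consider the matrices whose columns outside $J$ lie in $\mathcal E$ and whose rows outside $I$, restricted to $J$, lie in $\mathcal F|_J$. The entries in $I\times J$ are free. These matrices form a linear space of dimension at most

$$
(2\rho+1)(p_1+p_2)+|I||J|\le6\mu k+\mu^2k,
$$

and $T$ is within Frobenius distance $C\sqrt{uP}$ of it. Identify this space with a space of block-constant $n_1\times n_2$ matrices. By (A.1), every $Z\in\mathcal K$ is then within $C\sqrt u$ of one of at most $e^{Ck}$ subspaces of dimension at most $C\mu^2k$.

Applying (A.3) to each subspace gives a cover of logarithmic size at most $C_R(1+V/\sqrt u+k\log\mu)$. This proves the claim. $\square$

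## Appendix B. Proof of Theorem 4.1

### B.1. Upper bound

We use the classical local entropy method of Le Cam and Birgé; see [1]. The set $\mathfrak D$ has diameter at most $\beta$, so we may assume $\psi<1$. We first check that

$$
h(\psi)\lesssim m\psi. \tag{B.1}
$$

Evaluate $M$ and $k$ at $u=\psi$, and note that $m\psi\ge1$. If the outer minimum in (4.1) equals $q$, then $q\le\psi<1$. Hence $\psi^2\ge rn_2/m$ or $\psi^3\ge rV/m$, and in either case $M\le m\psi$.

Otherwise $\psi\ge(V/m)^{2/3}$, so $V/\sqrt\psi\le m\psi$. If $k\le1$, this proves (B.1). If $k>1$, then $\psi<\tau^2/N$, which forces $\psi\ge a\sqrt{\log(e+q/a)}\ge a$. Since $k=ma^2/\psi$,

$$
\min\Big\{\frac1\psi,\frac Mk\Big\}\le\min\Big\{\frac1a,\ \frac{rn_2}{ma^2},\ \frac{rV}{ma^3}\Big\}\le(e+q/a)^3.
$$

The logarithmic term of $h(\psi)$ is thus at most $Cma^2\log(e+q/a)/\psi\le Cm\psi$. This proves (B.1).

Let $\delta=L\sqrt\psi$, with $L$ from Lemma A.1. Choose $X^0\in\mathcal N_\delta$ with $\|X^0-\bar X\|_N\le\delta$, and let $X\in\mathfrak D$. At a given position, write $\lambda,\lambda_0,\bar\lambda$ for the entries of $X,X^0,\bar X$ increased by $c$, and put $\Delta=\sqrt\lambda-\sqrt{\lambda_0}$. This position contributes the factor $1+s(e^\eta-1)$ to

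$$
\mathbb E\exp\big(\tfrac12f_{\Omega,Y}(X^0)-\tfrac12f_{\Omega,Y}(X)\big),
$$

where

$$
\eta=-\frac{\Delta^2}2+\frac{(\bar\lambda-\lambda_0)\Delta}{\sqrt{\lambda_0}}\le-\frac{\Delta^2}4+\frac{(\bar\lambda-\lambda_0)^2}{c}.
$$

For $x,y\ge0$ we have $e^{y-x}-1\le(e^y-1)-(1-e^{-x})$. All intensities lie in $[c,\beta+c]$, so

$$
e^\eta-1\le-\kappa_1(\lambda-\lambda_0)^2+C(\bar\lambda-\lambda_0)^2.
$$

Here and below, $C$ and the $\kappa_i$ are positive and depend only on $\beta,c$. Markov's inequality yields

$$
\mathbb P\{f_{\Omega,Y}(X)\le f_{\Omega,Y}(X^0)\}\le\exp\big(-\kappa_1m\|X-X^0\|_N^2+Cm\delta^2\big). \tag{B.2}
$$

Apply Lemma A.1 successively with $u=4^{j+1}\psi,\dots,4\psi,\psi$. Steps with $u>1$ are trivial because $L\ge\beta$. A set of diameter at most $\delta$ contains at most one point of $\mathcal N_\delta$. By (B.1), at most $\exp(C(j+2)m\psi)$ points of $\mathcal N_\delta$ therefore lie within $2^{j+1}\delta$ of $X^0$.

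Sum (B.2) over dyadic shells around $X^0$ and use $m\psi\ge1$. For some $j_0=j_0(\beta,c)$, this gives

$$
\mathbb P\{\|\hat X^\delta-X^0\|_N>2^j\delta\}\le\exp(-\kappa_24^jm\psi)\qquad(j\ge j_0).
$$

Taking the least $j\ge j_0$ with $\kappa_24^jm\psi\ge z$ proves (4.2). Integration in $z$ gives $\mathcal R\lesssim\psi$.

### B.2. Lower bound

The test matrices consist of rectangles placed in a few horizontal strips. The number of strips controls the rank, and the shape of the rectangles controls the TV.

**Lemma B.1.** *Let $H\le n_1$, $w\le n_2$, $\rho\le n_1/H$ and $k$ be positive integers, with $w\le H$ or $H=n_1$. Let $0<\theta\le1$. Suppose that $Q=\lfloor\rho\lfloor n_2/w\rfloor/k\rfloor\ge2$ and*

$$
k\theta H\lesssim\tau,\qquad\rho k\theta^2Hw\lesssim rN,\qquad s\theta^2Hw\lesssim\log Q. \tag{B.3}
$$

*Then $\mathcal R\gtrsim k\theta^2Hw/N$.*

*Proof.* Take $\rho$ disjoint strips of height $H$, each containing $\lfloor n_2/w\rfloor$ disjoint $H\times w$ rectangles. Form $k$ disjoint groups of $Q$ rectangles. A word in $\{1,\dots,Q\}^k$ selects one rectangle from each group. Associate with it the matrix equal to $\kappa\theta$ on the selected rectangles and zero elsewhere.

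This matrix has TV at most $4\kappa k\theta H$. Its rank is at most $\rho$, so its squared nuclear norm is at most $\kappa^2\rho k\theta^2Hw$. It therefore belongs to $\mathfrak D$ when the constant $\kappa>0$ is small.

By Chernoff's bound, a uniform random word agrees with a given word in more than $3k/4$ places with probability at most $Q^{-k/8}$. Greedy selection thus gives $W\ge\max\{2,Q^{k/8}\}$ words at mutual Hamming distance at least $k/4$. Their matrices, together with the zero matrix, have mutual squared distances $\gtrsim k\theta^2Hw/N$.

By (2.1), the KL divergence of each observation law from the law under the zero matrix is at most $Cs\kappa^2k\theta^2Hw$. For small $\kappa$ this is at most $(\log W)/16$. Fano's method [16, Theorem 2.5] then bounds the risk below by a constant times the squared separation. $\square$

We derive three lower bounds and then combine them.

**(i) Constant matrices.** For a small constant $\kappa$, the matrices $0$ and $\kappa m^{-1/2}\mathbf 1$ lie in $\mathfrak D$. The KL divergence between their observation laws is at most $C\kappa^2$. The two-point bound gives $\mathcal R\gtrsim1/m$.

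**(ii) Rectangles of full height.** Let $y=(V/m)^{2/3}$ and $v=\min\{1,y,n_2/m\}$. We show that $\mathcal R\gtrsim v$. By (i), we may assume $mv\ge2$. Take

$$
H=n_1,\quad\rho=1,\quad k=\lfloor mv/2\rfloor,\quad w=\lfloor n_2/(2k)\rfloor,\quad\theta=\sqrt v.
$$

Then $Q\ge2$, and the three left sides in (B.3) are at most $\tau$, $N$ and $2$. Since $kHw\asymp N$, Lemma B.1 gives $\mathcal R\gtrsim v$.

**(iii) Rectangles adapted to both constraints.** Let

$$
u=\min\big\{q,\ \tau^2/N,\ a\sqrt{\log(e+q/a)}\big\}.
$$

We show that $\mathcal R\gtrsim u$. By (i), we may assume $mu\ge1$. Put

$$
\ell=\max\{1,u^2/a^2\},\qquad k_0=mu/\ell,\qquad B=\ell/s\ge1.
$$

Since $u\le\tau^2/N=ma^2$, we have $k_0\ge1$. Since $u\le a\sqrt\ell$, we have $\tau/k_0\ge\sqrt B$. If $\ell>1$, then

$$
\ell\le\log(e+q/a)=\log(e+\sqrt\ell\,q/u)\le\ell/2+\log(e+q/u).
$$

Thus in all cases

$$
\ell\le2\log(e+q/u). \tag{B.4}
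$$

Define

$$
H_0=\min\Big\{n_1,\frac\tau{k_0},B\Big\},\qquad w_0=\frac B{H_0}=\max\Big\{\frac{\ell n_2}m,\frac{uN}\tau,1\Big\},\qquad\rho_0=\min\Big\{\frac ru,\frac{n_1}{H_0}\Big\}.
$$

All three numbers are at least one. If $H_0<n_1$, then $H_0\ge\sqrt B$, so $w_0\le H_0$. If $H_0=n_1$, then $w_0=\ell n_2/m\le un_2\le n_2$. Moreover, $u\le q\le1$ implies

$$
\frac{\rho_0n_2}{w_0k_0}=\min\Big\{\frac r{u^2},\ \frac{rV\ell}{mu^3},\ \frac{rn_2\ell}{mu^2},\ \frac1u\Big\}\ge\frac qu. \tag{B.5}
$$

If $k_0<16$ and $q/u<8$, then (B.4) gives $u=k_0\ell/m\lesssim1/m$, and (i) suffices. Otherwise take

$$
H=\lfloor H_0\rfloor,\quad w=\lfloor w_0\rfloor,\quad\rho=\lfloor\rho_0\rfloor,\quad k=\lceil k_0/16\rceil,\quad\theta=1.
$$

By (B.5), $\rho\lfloor n_2/w\rfloor\ge k_0q/(4u)$. Either $k_0\ge16$ and $k\le k_0/8$, or $k=1$ and $q/u\ge8$. In both cases $Q\ge\max\{2,q/(8u)\}$, so $\log Q\gtrsim\ell$ by (B.4). Since $k\le k_0$ and $k_0B=uN$,

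$$
kH\le\tau,\qquad\rho kHw\le rN,\qquad sHw\le\ell.
$$

Lemma B.1 gives $\mathcal R\gtrsim k_0B/N=u$.

Finally, $\psi\le1/m+\min\{q,y\}+u$. If $y\le n_2/m$, then $\min\{q,y\}\le v$. If $y>n_2/m$, then

$$
a=y^{3/2}\sqrt{mn_1/n_2}\ge y,\qquad\tau^2/N=ma^2\ge y,
$$

so $\min\{q,y\}\le u$. Bounds (i)–(iii) therefore yield $\mathcal R\gtrsim\psi$. $\square$

## Appendix C. Proof of Theorem 4.2

We begin with symmetrization and contraction, as in [3, 5, 13]. Put $g(X)=f_{\Omega,Y}(X)-f_{\Omega,Y}(0)$ and $F(X)=\mathbb Eg(X)$. By (2.1),

$$
F(X)-F(\bar X)\asymp m\|X-\bar X\|_N^2
$$

whenever $X$ has entries in $[0,\beta]$. Since $g(\hat X_b)\le g(A_b\bar X)$, inequality (2.2) gives

$$
\mathbb E\|\hat X_b-\bar X\|_N^2\lesssim\frac{(b-1)\tau}N+\frac1m\,\mathbb E\sup_{X\in\mathfrak D}(F-g)(A_bX).
$$

The map $x\mapsto x-Y_{ij}\log(1+x/c)$ vanishes at zero and is $(1+Y_{ij}/c)$-Lipschitz on $[0,\beta]$. Let $\epsilon_{ij}$ be independent random signs, and set

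$$
\xi_{ij}=\epsilon_{ij}1_{\{(i,j)\in\Omega\}}(1+Y_{ij}/c).
$$

Symmetrization and the contraction principle [10, Theorem 4.12], applied conditionally on $(\Omega,Y)$, yield

$$
\mathbb E\|\hat X_b-\bar X\|_N^2\lesssim\frac{(b-1)\tau}N+\frac\Gamma m,\qquad\Gamma=\mathbb E\sup_{X\in\mathfrak D}|\langle\xi,A_bX\rangle|. \tag{C.1}
$$

The $\xi_{ij}$ are independent and symmetric, with $\mathbb E|\xi_{ij}|^p\le s\,p!\,C^p$ for integers $p\ge2$. We bound $\Gamma$ in two ways.

**The nuclear norm bound.** Let $G$ be the matrix of $b$-block sums of $\xi$, and let $T$ be the matrix of $b$-block means of $X$. Then $\langle\xi,A_bX\rangle=\langle G,T\rangle$. All block sides are at least $b$, so

$$
\|T\|_*\le\|X\|_*/b\le\beta\sqrt{rN}/b.
$$

Each row or column of $G$ involves at most $2bn_2$ entries of $\xi$. The subexponential matrix Bernstein inequality [15, Theorem 6.2], applied to the self-adjoint dilation of $G$, gives

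$$
\mathbb P\{\|G\|>t\}\le2n_2\exp\Big(-\frac{t^2}{C(sbn_2+t)}\Big).
$$

Hence $\mathbb E\|G\|\lesssim\sqrt{sbn_2\Lambda}+\Lambda$. With $z=rn_2\Lambda/(bm)$ and $\sqrt{rN}\le rn_2$, we get $\Gamma/m\lesssim\sqrt z+z$. The loss never exceeds $\beta^2$, so the term $z$ can be dropped from the resulting risk bound. This proves the first alternative in (4.3).

**The TV bound.** Let $b_*$ be the largest power of two not exceeding $n_1$. Summing over powers of two $d$, write

$$
A_bX=A_{b_*}X+\sum_{b\le d<b_*}(A_d-A_{2d})X.
$$

The summand at scale $d$ is constant on $d$-blocks, and by (2.2) its $\ell_1$ norm is at most $Cd\tau$. There are at most $N$ such blocks, each with between $d^2$ and $4d^2$ entries. The scalar Bernstein inequality gives

$$
\mathbb E\|A_d\xi\|_\infty\lesssim\frac{\sqrt{s\Lambda}}d+\frac\Lambda{d^2}.
$$

Scale $d$ therefore contributes at most $C\tau(\sqrt{s\Lambda}+\Lambda/d)$ to $\Gamma$.

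There are at most $2n_2/n_1$ blocks at scale $b_*$. Since $\|X\|_\infty\le\beta$, the Cauchy–Schwarz inequality bounds the contribution of $A_{b_*}X$ by $C\sqrt{mn_2/n_1}$. Summing over the scales gives

$$
\frac\Gamma m\lesssim\frac{\tau\Lambda}{bm}+\frac{\tau\Lambda^{3/2}+n_2}{\sqrt{mN}}.
$$

Together with (C.1), this completes the proof of (4.3).

**The choice of $b$.** Suppose $\tau\ge n_2$ and put $v=\min\{q,a\}$. Since $\tau^2/N\ge1$, we have $v\le\psi$. The prescribed $b$ satisfies

$$
b\le n_1,\qquad(b-1)\tau/N\le v,\qquad b\ge\max\{1,\ vN/(2\tau)\}.
$$

If $v=1$, the assertion follows from the boundedness of the loss. If $v=q<1$, then

$$
\frac{rn_2}{bm}\le\min\Big\{\frac{rn_2}m,\ \frac{2r\tau}{mn_1q}\Big\}\le2q^2.
$$

If $v=a$, then $\tau/(bm)\le2a$ and $n_2/\sqrt{mN}\le a$. In both cases (4.3) bounds the risk by $Cv\Lambda^{3/2}\le C\psi\Lambda^{3/2}$. $\square$
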